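# Step sizes beyond the classical bound for the viscosity implicit midpoint forward-backward method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity implicit midpoint forward-backward method for a solvable inclusion $0\in Ax+Bx$, where $B$ is m-accretive and $A$ is $\alpha$-inverse strongly accretive of order $q$ on a $q$-uniformly smooth space. Yang and Zhao proved strong convergence when the space is also uniformly convex and the steps stay below $\rho_q=(\alpha q/k_q)^{1/(q-1)}$. Under their remaining assumptions, we remove uniform convexity and multiply this bound by $3/2$. The factor can be taken to be $2$ in Hilbert spaces, and $\frac12\big(1+\sqrt{q/(q-1)}\big)$ in $L^q$, $1<q<2$. It can also be taken to be $2$ in every $q$-uniformly smooth space if the relaxation parameters tend to zero more slowly than the viscosity weights. For $q=2$, the factor $2$ is optimal. If we assume only that $I-\rho A$ is nonexpansive on a uniformly smooth space, then steps up to and including $\rho$ are admissible, and every larger constant step fails in some finite-dimensional space.

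**Keywords:** Accretive operator, forward-backward splitting, implicit midpoint rule, viscosity approximation, step size, Bregman distance.

**2020 MSC:** 47H06, 47H09, 47J25.

## 1. Introduction

Let $X$ be a real Banach space, let $A:X\to X$, and let $B:X\to2^X$ be m-accretive. We seek a point of
$$\Omega:=\{x\in X:0\in Ax+Bx\}.$$
Forward-backward splitting [9] does this by iterating the maps
$$T_r=J_r^B(I-rA),\qquad J_r^B=(I+rB)^{-1}.$$

Suppose that $X$ is $q$-uniformly smooth with constant $k_q$, and that $A$ is $\alpha$-inverse strongly accretive of order $q$. López et al. [10] based their convergence theory on the fact that $I-rA$ is nonexpansive for
$$0<r\le\rho_q:=(\alpha q/k_q)^{1/(q-1)}.$$
Cholamjiak [6] subsequently treated the iteration
$$x_{n+1}=\alpha_nu+\lambda_nx_n+\delta_nT_{r_n}x_n+e_n.$$

In 2017, Yang and Zhao [24] combined this iteration with viscosity approximation [13] and the implicit midpoint rule [1]:
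$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_nT_{r_n}\Big(\frac{x_n+x_{n+1}}2\Big)+e_n.\tag{1.1}$$
Here $f$ is a contraction and $\alpha_n+\lambda_n+\delta_n=1$. Their Theorem 3.2 gives strong convergence when $X$ is uniformly convex and $q$-uniformly smooth, $\alpha_n\to0$, $\sum\alpha_n=\infty$, the errors are summable or $o(\alpha_n)$, and
$$\liminf\delta_n>0,\qquad 0<\liminf r_n\le\limsup r_n<\rho_q .$$
To our knowledge, later work on this method and its variants, such as [5, 7, 21], keeps both uniform convexity and the bound $\rho_q$.

More is known in special cases. For $A=0$, Aoyama and Toyoda [2] treated Halpern's iteration with any steps bounded away from zero, in uniformly convex spaces with a uniformly Gâteaux differentiable norm. For one fixed averaged map, Suzuki [18] needed no convexity assumption. In Hilbert spaces, where $\rho_2=2\alpha$, the explicit method converges weakly for $r<4\alpha$ if its relaxation parameter is below $2-r/(2\alpha)$; see Bartz, Dao and Phan [4].

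We show that the implicit rule (1.1) admits steps larger than $\rho_q$ in every $q$-uniformly smooth space, without uniform convexity and without under-relaxation. For such steps $T_r$ need not be nonexpansive. Assume that $\Omega\ne\emptyset$, $\sum\alpha_n=\infty$, $\alpha_n=o(\delta_n)$, $\liminf r_n>0$, and that the errors are as above. Then Theorem 3.3 and Corollary 3.4 give strong convergence in the following cases.

| Space and operator | Admissible steps |
|---|---|
| $X$ $q$-uniformly smooth, $A$ $\alpha$-inverse strongly accretive of order $q$ | $\limsup r_n<\frac32\rho_q$ |
| the same, with $\delta_n\to0$ | $\limsup r_n<2\rho_q$ |
| the same as the first row, with $X=L^q$, $1<q<2$ | $\limsup r_n<\frac12\big(1+\sqrt{q/(q-1)}\big)\rho_q$ |
| the same as the first row, with $X$ Hilbert and $q=2$ | $\limsup r_n<4\alpha$ |
| $X$ uniformly smooth, $I-\rho A$ nonexpansive | $r_n\le\rho$ |

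The factor in the third row is unbounded as $q\downarrow1$. The fourth row is close in spirit to [4]; what it adds is that under-relaxation is unnecessary. Theorem 3.6 shows that the constants in the last two rows are optimal, as is the constant in the second row for $q=2$. We do not know whether $3/2$ is optimal.

The proof has two main ingredients. The first is an identity for Bregman distances along the line through the midpoint. It shows that the implicit step is nonexpansive even when $T_r$ is not. The second is an estimate for the oscillation of the duality mapping along the iterates, which replaces uniform convexity.

We also use several known ideas: Suzuki's reduction to a constant anchor [19], averaging against the resolvent curve as in Shioji and Takahashi [17], a backward estimate in the spirit of Ishikawa [8], and a two-case argument related to that of Maingé [11].

## 2. Preliminaries

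Fix $q\in(1,2]$ and put $p=q/(q-1)$. Let $X$ be smooth. We write $j$ for the generalized duality mapping, so that $\langle x,jx\rangle=\|x\|^q$ and $\|jx\|=\|x\|^{q-1}$. It is the Gâteaux derivative of $\Phi(x)=\|x\|^q/q$. The Bregman distance
$$D(x,y)=\Phi(x)-\Phi(y)-\langle x-y,jy\rangle$$
is nonnegative and convex in $x$. It satisfies
$$D(x,y)+D(y,x)=\langle x-y,jx-jy\rangle,\tag{2.1}$$
$$D(x+v,y)=D(x,y)+\langle v,jx-jy\rangle+D(x+v,x).\tag{2.2}$$

An operator $B$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *m-accretive* if, in addition, $I+rB$ is onto for some, equivalently every, $r>0$. A map $A:X\to X$ is *$\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$* if
$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^q\qquad(x,y\in X).$$
Such a map is Lipschitz and accretive. So is any $A$ for which $I-\rho A$ is nonexpansive for some $\rho>0$.

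If $A$ is Lipschitz and accretive and $B$ is m-accretive, then $A+B$ is m-accretive. Indeed, $x\mapsto J^B_r(y-rAx)$ is a contraction for small $r$. Also, $\operatorname{Fix}T_r=\Omega$ for all $r>0$.

The norm is *uniformly Gâteaux differentiable* if, for each $v$, its derivative in the direction $v$ exists uniformly on the unit sphere. In that case $D(x+\tau v,x)/\tau\to0$ as $\tau\to0$, uniformly for $x$ in bounded sets.

**Lemma 2.1** ([15, 20]). *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm. Suppose that every nonempty weakly compact convex subset of $X$ has the fixed point property for nonexpansive maps. (All this holds if $X$ is uniformly smooth.) If $C$ is m-accretive and has a zero, then for every $u\in X$ the points $(I+\tau C)^{-1}u$ converge strongly, as $\tau\to\infty$, to a zero $Qu$ of $C$.*

A recent preprint [14] states that the fixed point assumption holds in every reflexive space. We do not use this.

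**Lemma 2.2** (see [23]). *Let $\chi_n\ge0$ satisfy $\chi_{n+1}\le(1-\gamma_n)\chi_n+\gamma_n\tau_n+\eta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\tau_n\le0$, $\eta_n\ge0$ and $\sum\eta_n<\infty$. Then $\chi_n\to0$.*

The next lemma is a form of Šmulyan's classical argument.

**Lemma 2.3.** *Let the norm be uniformly Gâteaux differentiable. For $v\in X$ and $R,\varepsilon>0$, there is $C$ such that*
$$|\langle v,jx-jy\rangle|\le\varepsilon+C\,D(x,y)\qquad(\|x\|,\|y\|\le R).$$

*Proof.* Choose $\tau>0$ such that $D(x\pm\tau v,x)\le\tau\varepsilon$ for $\|x\|\le R$. Apply (2.2) to $D(x\pm\tau v,y)\ge0$ and take $C=1/\tau$. ∎

By [22], $X$ is $q$-uniformly smooth if and only if there is a constant $k_q$ with
$$\|x+v\|^q\le\|x\|^q+q\langle v,jx\rangle+k_q\|v\|^q\qquad(x,v\in X).\tag{2.3}$$
We fix any such constant, for example the least one. In Hilbert spaces we take $k_2=1$. Put
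$$E(x,y)=\frac{k_q^{1-p}}p\|jx-jy\|^p,\qquad \omega(s)=\frac{1-s}{\big(s^{q-1}+(1-s)^{q-1}\big)^{p-1}}\quad(0\le s\le1).$$
The function $\omega$ is continuous and nonnegative, and $\omega(0)=1$.

**Lemma 2.4.** *Let $X$ be $q$-uniformly smooth and let $m,w\in X$.*

1. *$D(m,w)\ge E(m,w)$.*
2. *If $s\in[0,1]$ and $\zeta=m+s(w-m)$, then $sD(w,m)-D(\zeta,m)\ge s\,\omega(s)E(m,w)$.*
3. *If $\langle a,jm\rangle\ge\alpha\|a\|^q$, then $\rho_q\langle a,jw\rangle\ge-E(m,w)$.*

*Proof.* Write $\Delta=\|jm-jw\|$.

(1) By (2.2) and (2.3), $0\le D(m,w)+\langle v,jm-jw\rangle+k_q\|v\|^q/q$ for every $v$. Minimize over $v$.

(2) We may assume $0<s<1$. The left side equals $sD(w,\zeta)+(1-s)D(m,\zeta)$. Put $\Delta_1=\|jw-j\zeta\|$ and $\Delta_2=\|jm-j\zeta\|$. Hölder's inequality gives
$$\Delta^p\le(\Delta_1+\Delta_2)^p\le\big(s\Delta_1^p+(1-s)\Delta_2^p\big)\big(s^{1-q}+(1-s)^{1-q}\big)^{p-1}.$$
The last factor is $1/(s\omega(s))$. Now apply (1) to both Bregman distances.

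(3) We have $\langle a,jw\rangle\ge\alpha\|a\|^q-\|a\|\Delta\ge-(\alpha q)^{1-p}\Delta^p/p=-E(m,w)/\rho_q$. ∎

Let $\nu\ge1$ be any constant such that
$$D(x,y)+D(y,x)\ge2\nu E(x,y)\qquad(x,y\in X).\tag{2.4}$$
By Lemma 2.4(1), the choice $\nu=1$ is always allowed.

**Lemma 2.5.** *In a nonzero space $L^q$, $1<q<2$, one may take $\nu=\max\{1,\sqrt p/2\}$.*

*Proof.* Here $jx=|x|^{q-1}\operatorname{sgn}x$, and $|jx-jy|\le2^{2-q}|x-y|^{q-1}$ pointwise. Hence $\langle x-y,jx-jy\rangle\ge2^{2-p}\|jx-jy\|^p$. So the inequality (2.4) holds with $p(k_q/2)^{p-1}$ in place of $\nu$.

Taking $v=-px$ in (2.3) gives
$$k_qp^q\ge(p-1)^q+qp-1\ge(p-1)^q+p\ge2\sqrt{p(p-1)^q}.$$
Therefore $p(k_q/2)^{p-1}\ge\sqrt p\,(1-1/p)^{p/2}\ge\sqrt p/2$. ∎

## 3. Main results

Throughout this section, $B$ is m-accretive and $f$ is a contraction on $X$ with coefficient $\beta\in[0,1)$. We assume that $r_n>0$ and that $\alpha_n,\lambda_n,\delta_n\in[0,1]$ have sum $1$. Put
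$$t_n=\frac{\delta_n}{2-\delta_n}.$$
We work in one of three settings.

**(S1)** $X$ is $q$-uniformly smooth, $A$ is $\alpha$-isa of order $q$, and
$$\liminf_{n\to\infty}\Big(\nu+\frac{1+\omega(t_n)}2-\frac{r_n}{\rho_q}\Big)>0.$$

**(S2)** $X$ is a Hilbert space, $A$ is $\alpha$-isa of order $2$, and $\limsup r_n<4\alpha$.

**(S3)** $X$ is as in Lemma 2.1, $I-\rho A$ is nonexpansive, and $r_n\le\rho$ for all large $n$.

In (S2) and (S3) we take $q=2$. In each setting $\{r_n\}$ is bounded and Lemmas 2.1 and 2.3 apply.

We first separate the implicit step from the viscosity term. When $\alpha_n<1$, put
$$s_n=\frac{\delta_n}{2\lambda_n+\delta_n},\qquad \theta_n=t_n+s_n,\qquad a_n=\frac{\alpha_n}{2-\delta_n},\qquad a_n'=\frac{\alpha_n}{1+\lambda_n}.$$

**Proposition 3.1.** *Let $A$ be Lipschitz and accretive. For each $n$ and each $\xi\in X$, there is exactly one pair $(m,w)$ with*
$$w=T_{r_n}m,\qquad \xi=m-t_n(w-m).\tag{3.1}$$
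*Equation (1.1) determines $x_{n+1}$ uniquely. If $\alpha_n<1$ and we define $S_n\xi=m+s_n(w-m)$, then*
$$x_{n+1}=a_n'f(x_n)+(1-a_n')S_n\Big(a_nf(x_n)+(1-a_n)x_n+\frac{e_n}{2-\delta_n}\Big)+\frac{e_n}{1+\lambda_n}.\tag{3.2}$$

*Proof.* We omit the index on the parameters. System (3.1) is equivalent to
$$m=\frac{\xi+tw}{1+t},\qquad \xi\in w+r(1+t)(\tilde A+B)w,\qquad\text{where }\tilde Aw=A\Big(\frac{\xi+tw}{1+t}\Big).$$
Since $\tilde A$ is Lipschitz and accretive, there is exactly one solution.

With $m=(x_n+x_{n+1})/2$ and $w=T_rm$, equation (1.1) becomes
$$2m-\delta w=\alpha_nf(x_n)+(1+\lambda)x_n+e_n.$$
Division by $2-\delta$ gives (3.1), with $\xi$ equal to the argument of $S_n$ in (3.2). Finally, substituting $x_n=2m-x_{n+1}$ in the term $\lambda x_n$ of (1.1) gives
$$(1+\lambda)x_{n+1}=\alpha_nf(x_n)+2\lambda m+\delta w+e_n,$$
which is (3.2). ∎

If $\alpha_n\to0$, then $s_n=(1+\epsilon_n)t_n$, where $\epsilon_n=2\alpha_n/(2\lambda_n+\delta_n)\to0$. Thus, for large $n$,
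$$t_n\le s_n\le1,\qquad \delta_n\le\theta_n\le3t_n\le3\delta_n.\tag{3.3}$$

**Proposition 3.2.** *Assume (S1), (S2) or (S3), and let $\alpha_n\to0$. There is $c>0$ such that the following holds for all large $n$. The map $S_n$ is nonexpansive, and whenever $v\in(A+B)y$ and $\xi,m,w$ satisfy (3.1),*
$$\begin{aligned}\Phi(S_n\xi-y)&+\theta_nr_n\langle v,j(w-y)\rangle\\&+c\big[D(\xi-y,m-y)+\theta_nD(w-y,m-y)\big]\le\Phi(\xi-y).\end{aligned}\tag{3.4}$$

*Proof.* We omit the index $n$ and first prove an inequality for differences. Let $m',m'',w\in X$ be arbitrary, and set
$$m=m'-m'',\quad a=Am'-Am'',\quad \xi=m-t(w-m),\quad \zeta=m+s(w-m).$$
We claim that
$$\mathcal R:=\Phi(\xi)-\Phi(\zeta)-\theta\langle m-w-ra,jw\rangle\ \ge\ c\,d,\qquad d:=D(\xi,m)+\theta D(w,m).\tag{3.5}$$
We have $\Phi(\xi)-\Phi(\zeta)=\theta\langle m-w,jm\rangle+D(\xi,m)-D(\zeta,m)$. Together with (2.1), this gives the identity
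$$\begin{aligned}\mathcal R={}&D(\xi,m)+t\big[D(m,w)+D(w,m)\big]+sD(m,w)\\&+\big[sD(w,m)-D(\zeta,m)\big]+\theta r\langle a,jw\rangle.\end{aligned}\tag{3.6}$$

*Setting (S1).* Write $E=E(m,w)$ and let $\varepsilon\in(0,1)$. By (2.4), the second term of (3.6) is at least $\varepsilon tD(w,m)+2\nu(1-\varepsilon)tE$. We estimate the last three terms by Lemma 2.4 and use $s\ge t$. This yields
$$\mathcal R\ge D(\xi,m)+\varepsilon tD(w,m)+t\Big[2\nu(1-\varepsilon)+1+\omega(s)-(2+\epsilon_n)\frac r{\rho_q}\Big]E.$$
As $n\to\infty$, both $\epsilon_n$ and $\omega(s_n)-\omega(t_n)$ tend to zero. By (S1), we can fix $\varepsilon$ so that the bracket is nonnegative for all large $n$. Then (3.5) holds with $c=\varepsilon/3$.

*Setting (S2).* Here $D(m,w)=D(w,m)=E=\|w-m\|^2/2$, while $D(\xi,m)=t^2E$ and $D(\zeta,m)=s^2E$. By (3.6) and Lemma 2.4(3),
$$\mathcal R\ge\theta\Big(2-\frac r{2\alpha}+t-s\Big)E.$$
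Since $d\le2\theta E$ and $s_n-t_n\to0$, (3.5) follows.

*Setting (S3).* The map $I-rA$ is nonexpansive, so
$$D(m,w)+r\langle a,jw\rangle=\Phi(m)-\Phi(m-ra)+D(m-ra,w)\ge0.$$
By convexity, $D(\zeta,m)\le sD(w,m)$. Hence $\mathcal R\ge D(\xi,m)+tD(w,m)\ge d/3$. This proves the claim.

Every solution of (3.1) satisfies $(m-w)/r-Am\in Bw$. Apply (3.5) to the differences of two such solutions. Since $B$ is accretive, the pairing in (3.5) is nonnegative, so $S_n$ is nonexpansive.

Next, let $(m,w)$ solve (3.1) and let $v-Ay\in By$. Accretivity gives
$$\langle m-w-r(Am-Ay),j(w-y)\rangle\ge r\langle v,j(w-y)\rangle.$$
Applying (3.5) to $m-y$ and $w-y$ proves (3.4). ∎

We can now prove the main theorem.

**Theorem 3.3.** *Assume (S1), (S2) or (S3), and let $\Omega\ne\emptyset$. Suppose that*

(i) *$\sum_{n=1}^\infty\alpha_n=\infty$;*

(ii) *$\mathbb N$ can be partitioned into consecutive finite intervals $I_1,I_2,\dots$ such that*
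$$\inf_k\sum_{n\in I_k}\delta_nr_n>0,\qquad \sup_k\sum_{n\in I_k}\delta_n<\infty,\qquad \lim_{k\to\infty}\sum_{n\in I_k}\alpha_n=0;$$

(iii) *$\sum_{n=1}^\infty\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$.*

*Then, for every $x_1\in X$, the sequence (1.1) converges strongly to the unique $z\in\Omega$ satisfying*
$$\langle f(z)-z,j(y-z)\rangle\le0\qquad(y\in\Omega).\tag{3.7}$$

*Proof.* By (ii), $\alpha_n\to0$. After discarding finitely many intervals, we may assume that $\alpha_n<1$ and that (3.3) and Proposition 3.2 hold for every $n$.

Let $Q$ be the map given by Lemma 2.1 for $A+B$. It is nonexpansive, being a pointwise limit of resolvents. So $Qf$ has a unique fixed point $z$. Translating the problem, we assume $z=0$. Put
$$u=f(0),\qquad z_\tau=(I+\tau(A+B))^{-1}u,\qquad h(x)=\langle u,jx\rangle.$$
Then $z_\tau\to0$. Accretivity gives $\langle u-z_\tau,j(z_\tau-y)\rangle\ge0$ for $y\in\Omega$, and (3.7) follows in the limit. Adding the inequalities (3.7) for two solutions proves uniqueness, since $\beta<1$.

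*Step 1: a constant anchor.* Let $\{y_n\}$ be generated by (1.1) with $f\equiv u$, $e_n=0$ and $y_1=x_1$. Put $\xi_n=a_nu+(1-a_n)y_n$. By (3.2),
$$\xi_{n+1}=b_nu+(1-b_n)S_n\xi_n,\qquad b_n=1-(1-a_{n+1})(1-a_n'),$$
and $\alpha_n/2\le b_n\le\alpha_n+\alpha_{n+1}$.

Let $(m_n,w_n)$ solve (3.1) for $\xi_n$. Since $S_n$ is nonexpansive and fixes $0$, the sequence $\{\xi_n\}$ is bounded. The point $m_n$ lies between $\xi_n$ and $S_n\xi_n$, and the maps $T_{r_n}$ are uniformly Lipschitz and fix $0$. Hence one ball of radius $R$ about $0$ contains $u$ and all the points $\xi_n,S_n\xi_n,m_n,w_n$. Below, $M$ denotes constants depending only on $R$, $q$ and $c$.

Write
$$\Phi_n=\Phi(\xi_n),\qquad d_n=D(\xi_n,m_n)+\theta_nD(w_n,m_n),\qquad \Theta(k,l)=\sum_{i=k}^{l-1}(d_i+b_i).$$
Inequality (3.4) with $y=v=0$ gives
$$c\,\Theta(k,l)\le\Phi_k-\Phi_l+M\sum_{i=k}^{l-1}b_i.\tag{3.8}$$
The subgradient inequality at $\xi_{n+1}$ gives
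$$\Phi_{n+1}\le(1-b_n)\Phi_n+b_nh(\xi_{n+1}).\tag{3.9}$$

*Step 2: the oscillation of $h$.* We show that for all $L,\varepsilon>0$ there is $C$ such that
$$|h(\xi_k)-h(\xi_l)|\le\varepsilon+C\,\Theta(k,l)\qquad\text{whenever }k\le l\text{ and }\sum_{i=k}^{l-1}\delta_i\le L.\tag{3.10}$$

Put $\sigma_i=\theta_i/(1+t_i)\in[0,1]$. Then $\xi_{i+1}$ is the convex combination
$$\xi_{i+1}=b_iu+(1-b_i)(1-\sigma_i)\xi_i+(1-b_i)\sigma_iw_i.$$
The same combination of $D(u,m_i)$, $D(\xi_i,m_i)$ and $D(w_i,m_i)$ is at most $d_i+Mb_i$. In particular,
$$D(\xi_i,m_i)\le d_i,\qquad D(\xi_{i+1},m_i)\le d_i+Mb_i.$$
Two applications of Lemma 2.3 prove the estimate in (3.10) for $l=k+1$.

Suppose next that $\sum_{i=k}^{l-1}\delta_i\le1/6$, and put $G=D(\cdot,\xi_l)\ge0$. The function $G-D(\cdot,m_i)$ is affine. Evaluating it at the convex combination above gives
$$G(\xi_{i+1})\ge(1-b_i)(1-\sigma_i)G(\xi_i)-d_i-Mb_i\ge(1-\sigma_i)G(\xi_i)-M(d_i+b_i).$$
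By (3.3), $\prod_{i=k}^{l-1}(1-\sigma_i)\ge1/2$. Since $G(\xi_l)=0$, iteration gives $D(\xi_k,\xi_l)\le2M\Theta(k,l)$. Lemma 2.3 again gives the required estimate.

In general, $[k,l)$ splits into at most $12L+1$ intervals, each a singleton or of $\delta$-sum at most $1/6$. To see this, alternately remove a maximal initial interval of the second kind and one further index. Apply the two special cases with $\varepsilon/(12L+1)$ and add. This proves (3.10).

*Step 3: an upper bound for $h$.* Fix $\varepsilon>0$. By Lemma 2.3 and $z_\tau\to0$, we can fix $\tau$ such that $\|z_\tau\|\le R$ and
$$|\langle u-z_\tau,j(x-z_\tau)\rangle-h(x)|\le\varepsilon\qquad(\|x\|\le R).$$
Apply (3.4) with $y=z_\tau$ and $v=(u-z_\tau)/\tau$, and sum over $k\le i<l$. We obtain
$$\sum_{i=k}^{l-1}\theta_ir_i\big(h(w_i)-\varepsilon\big)\le\tau M\big(1+\Theta(k,l)\big).\tag{3.11}$$

Group the intervals in (ii) into consecutive *windows*, each consisting of the same number of intervals. Choose this number so large that on every window $[k,l)$,
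$$W:=\sum_{i=k}^{l-1}\theta_ir_i\ge\max\{1,\tau M/\varepsilon\},$$
with $M$ as in (3.11). The $\delta$-sums of the windows are bounded, and their $b$-sums tend to zero.

Fix a window and write $\Theta=\Theta(k,l)$. For $k\le n\le l$ and $k\le i<l$, compare $h$ successively at $\xi_n,\xi_i,m_i,w_i$. By (3.10) and Lemma 2.3,
$$h(\xi_n)\le h(w_i)+3\varepsilon+C_1\big(\Theta+D(w_i,m_i)\big).$$
Average over $i$ with the weights $\theta_ir_i/W$. Using (3.11) and $\sum_i\theta_ir_iD(w_i,m_i)\le\Theta\sup_i r_i$, we get
$$h(\xi_n)\le5\varepsilon+C_2\Theta\qquad(k\le n\le l),\tag{3.12}$$
where $C_2>0$ does not depend on the window.

*Step 4: convergence of $\{y_n\}$.* Put $\pi=\prod_{i=k}^{l-1}(1-b_i)$. We claim that on all sufficiently late windows,
$$\Phi_l-6\varepsilon\le\pi(\Phi_k-6\varepsilon).\tag{3.13}$$
If $C_2\Theta\le\varepsilon$, this follows from (3.9) and (3.12). If $C_2\Theta>\varepsilon$ and the window is late enough, then (3.8) gives $\Phi_k-\Phi_l\ge c\varepsilon/(2C_2)$. Since $\pi\to1$ and $\{\Phi_n\}$ is bounded, (3.13) holds in this case too.

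Because $\sum b_n=\infty$, (3.13) gives $\limsup\Phi_k\le6\varepsilon$ along the endpoints of the windows. Inside a window, $\Phi_n\le\Phi_k+M\sum_{i=k}^{l-1}b_i$. As $\varepsilon$ was arbitrary, $\xi_n\to0$. Hence $y_n\to0$.

*Step 5: the original sequence.* Put $\gamma_n=1-(1-a_n)(1-a_n')\ge\alpha_n/2$. By (3.2) and the nonexpansiveness of $S_n$,
$$\begin{aligned}\|x_{n+1}-y_{n+1}\|&\le(1-\gamma_n)\|x_n-y_n\|+\gamma_n\|f(x_n)-f(0)\|+2\|e_n\|\\&\le\big(1-(1-\beta)\gamma_n\big)\|x_n-y_n\|+\gamma_n\beta\|y_n\|+2\|e_n\|.\end{aligned}$$
Lemma 2.2 gives $\|x_n-y_n\|\to0$. Thus $x_n\to0=z$. ∎

**Corollary 3.4.** *Let $X$ be $q$-uniformly smooth, let $A$ be $\alpha$-isa of order $q$, and let $\Omega\neq\emptyset$. Suppose that $\sum\alpha_n=\infty$, $\alpha_n=o(\delta_n)$, $\liminf r_n>0$, and that (iii) holds. Then (1.1) converges strongly to the solution of (3.7) in each of the following cases:*

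1. *$\limsup r_n<\frac32\rho_q$;*
2. *$\delta_n\to0$ and $\limsup r_n<2\rho_q$;*
3. *$X=L^q$, $1<q<2$, and $\limsup r_n<\frac12(1+\sqrt p)\rho_q$.*

*Proof.* The assumptions give $\sum\delta_n=\infty$. End each interval $I_k$ as soon as its $\delta$-sum reaches $1$. Then (ii) holds. Condition (S1) follows from $\nu\ge1$, $\omega\ge0$, $\omega(0)=1$ and Lemma 2.5. ∎

Case 1 contains Theorem 3.2 and Corollary 3.3 of [24], and it allows $\lambda_n=0$. The same partition gives the last two rows of the table in Section 1.

We turn to optimality. The counterexample for (S3) uses a closed polygon whose edge midpoints all move closer to one another when they slide forward along the edges.

**Lemma 3.5.** *For each $\gamma\in(0,1)$, there are integers $d\geq1$, $P\ge4$ and points $v_i\in\mathbb R^d$, $i\in\mathbb Z_P$, such that*
$$m_i=\frac{v_i+v_{i+1}}2,\qquad y_i=\frac{\gamma v_i+v_{i+1}}{1+\gamma}$$
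*satisfy $\|y_i-y_k\|_\infty<\|m_i-m_k\|_\infty$ whenever $i\ne k$.*

*Proof.* Let $P\ge4$ be even. Let $V$ be the space of real functions on $\mathbb Z_P=\{0,\dots,P-1\}$ modulo constants, with the norm
$$\|g\|=\sum_{a<b}|g(a)-g(b)|.$$
This norm is polyhedral, so $V$ embeds linearly and isometrically in some $\ell_\infty^d$. It therefore suffices to work in $V$. The shift $(Ug)(a)=g(a-1)$ is an isometry of $V$.

Define
$$y_0(a)=a/P,\qquad y_i=U^{-i}y_0,\qquad v_{i+1}=(1+\gamma)(I+\gamma U)^{-1}y_i.$$
Then $v_i=Uv_{i+1}$, so $\gamma v_i+v_{i+1}=(1+\gamma)y_i$. Moreover, $m_i=Ky_i$, where
$$K=I+\frac{1-\gamma}2(U-I)(I+\gamma U)^{-1}.$$
Modulo constants, $U^ly_0-y_0$ is the indicator $\mathbf 1_Z$ of $Z=\{0,\dots,l-1\}$. By shift invariance and symmetry, it suffices to prove $\|K\mathbf 1_Z\|>\|\mathbf 1_Z\|$ for $1\le l\le P/2$.

We have $K\mathbf 1_Z=\mathbf 1_Z+e$, where
$$e=U^lg-g,\qquad g(a)=\frac{1-\gamma}{2(1-\gamma^P)}(-\gamma)^a\quad(0\le a<P).$$
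Consequently,
$$\sum_ae(a)=0,\qquad e(l+1)\le-\frac{\gamma(1-\gamma)^2}2,\qquad \sum_a\sqrt{|e(a)|}\le\Lambda:=\frac2{1-\sqrt\gamma}.$$

The pairs with exactly one element in $Z$ contribute to $\|\mathbf 1_Z+e\|$ at least
$$\sum_{a\in Z,\ b\notin Z}\big(1+e(a)-e(b)\big)=\|\mathbf 1_Z\|+l\sum_Ze-(P-l)\sum_{Z^c}e.$$
For $Y=Z$ or $Y=Z^c$, the pairs inside $Y$ contribute at least
$$\sum_{a<b,\ a,b\in Y}\Big(\sqrt{|e(a)|}-\sqrt{|e(b)|}\Big)^2=|Y|\sum_Y|e|-\Big(\sum_Y\sqrt{|e|}\Big)^2.$$
Adding these bounds and using $l+1\in Z^c$, we obtain
$$\|K\mathbf 1_Z\|-\|\mathbf 1_Z\|\ge l\sum_Z(|e|+e)+(P-l)\sum_{Z^c}(|e|-e)-\Lambda^2\ge\frac{P\gamma(1-\gamma)^2}2-\Lambda^2.$$
This is positive when $P$ is large. ∎

**Theorem 3.6.** *Take $f=0$, $e_n=0$ and a constant step $r_n=r$.*

1. *For every $r>1$, there are a space $X=\ell_s^d$ with $2\le s<\infty$, a nonexpansive map $N:X\to X$ with a unique fixed point, a point $x_1$ and a number $\bar a\in(0,1)$ such that (1.1) diverges for*
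$$A=I-N,\qquad B=0,\qquad \alpha_n=\bar a/n,\qquad \lambda_n=0.$$
2. *For every $r>4\alpha$, there are linear operators $A,B$ on the Euclidean plane, with $A$ $\alpha$-isa of order $2$, $B$ m-accretive and $\Omega=\{0\}$, that have the following property. If $x_1\ne0$, $\delta_n>0$ and $\alpha_n=o(\delta_n)$, then (1.1) does not converge to $0$.*

*Proof.* (1) Apply Lemma 3.5 with $\gamma=(r-1)/(r+1)$. Choose $\varepsilon>0$ and $\kappa\in(0,1)$ such that
$$\|y_i-y_k\|_\infty\le\kappa\big(\|m_i-m_k\|_\infty-2\varepsilon\big)\qquad(i\ne k).$$
We also take $\varepsilon$ so small that the closed $\ell_\infty$-balls of radius $\varepsilon$ about the points $m_i$ are disjoint.

Set $N=y_i$ on the ball about $m_i$. This map is $\kappa$-Lipschitz for $\|\cdot\|_\infty$. Applying McShane's extension theorem [12] to each coordinate extends it to $\mathbb R^d$ with the same constant. Thus $N$ has a unique fixed point, and it is nonexpansive on $\ell_s^d$ as soon as $\kappa d^{1/s}\le1$.

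Take $x_1=v_1$, and read the indices of $v_n,m_n,y_n$ modulo $P$. Suppose that $\|x_n-v_n\|_\infty\le\varepsilon$, and let $x'$ solve
$$x'=(1-\alpha_n)\Big((1-r)\frac{x_n+x'}2+ry_n\Big).$$
If $\alpha_n$ were $0$, we would have $x'-v_{n+1}=-\gamma(x_n-v_n)$. Since $\gamma<1$, compactness gives $\bar a\in(0,1)$, independent of $n$ and $x_n$, such that $\|x'-v_{n+1}\|_\infty\le\varepsilon$ whenever $\alpha_n\le\bar a$.

Then $(x_n+x')/2$ lies in the ball about $m_n$, where $N=y_n$. So $x'$ solves (1.1), and $x'=x_{n+1}$ by Proposition 3.1. By induction, the midpoints of $\{x_n\}$ cycle through $P$ disjoint closed balls. Hence $\{x_n\}$ diverges.

(2) Identify the plane with $\mathbb C$. Choose $\vartheta\in(0,\pi/2)$ with $r\cos^2\vartheta>4\alpha$, and put
$$a=\frac{\sin\vartheta}\alpha(\sin\vartheta+i\cos\vartheta),\qquad b=-\tfrac12\operatorname{Im}a,\qquad Ax=ax,\qquad Bx=ibx.$$
Since $\operatorname{Re}a=\alpha|a|^2>0$, the operators have the stated properties. The map $I-T_r$ is multiplication by $\mu=r(a+ib)/(1+irb)$, and
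$$\operatorname{Re}\mu=\frac r{1+r^2b^2}\Big(\operatorname{Re}a-\frac r4(\operatorname{Im}a)^2\Big)<0.$$
Equation (1.1) reads
$$(2-\delta_n+\delta_n\mu)\,x_{n+1}=(2-\delta_n-2\alpha_n-\delta_n\mu)\,x_n.$$
The coefficient on the right has positive real part, so $x_n\neq0$ for every $n$. Its squared modulus exceeds that of the coefficient on the left by at least $4\delta_n|\operatorname{Re}\mu|-8\alpha_n$. This is positive for large $n$, so $|x_n|$ is eventually increasing. ∎

Part 1 shows that the bound $r_n\le\rho$ in (S3) cannot be raised, even in uniformly convex and uniformly smooth spaces. Part 2 shows that $4\alpha$ in (S2) cannot be raised. Since it allows $\delta_n\to0$, it also shows that the factor $2$ in Corollary 3.4(2) is optimal for $q=2$.

## 4. Applications

Let $H$ be a real Hilbert space and let $f$ be a contraction on $H$. We assume that the parameters and errors satisfy (i)–(iii) of Theorem 3.3. The two results below double the step ranges in Theorems 4.1 and 4.2 of [24].

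We begin with convex minimization.

**Theorem 4.1.** *Let $F:H\to\mathbb R$ be convex with a $(1/L)$-Lipschitz gradient, and let $G:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that $\Omega=\operatorname{argmin}(F+G)$ is nonempty and that $\limsup r_n<4L$. Then the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_n(I+r_n\partial G)^{-1}(I-r_n\nabla F)\Big(\frac{x_n+x_{n+1}}2\Big)+e_n$$
*converges strongly to the unique point $z=P_\Omega f(z)$, where $P_\Omega$ is the metric projection.*

*Proof.* The operator $\nabla F$ is $L$-isa of order $2$ by [3], and $\partial G$ is maximal monotone by [16]. The zeros of their sum are the minimizers of $F+G$. Apply Theorem 3.3 in setting (S2), where (3.7) means $z=P_\Omega f(z)$. ∎

The linear inverse problem is a special case.

**Theorem 4.2.** *Let $C\ne0$ be a bounded linear operator on $H$, and let $d\in H$. Suppose that $\Omega=\{x:Cx=d\}$ is nonempty and that $\limsup r_n<4/\|C\|^2$. Then the sequence defined by*
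$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_n\big(m_n-r_nC^*(Cm_n-d)\big)+e_n,\qquad m_n=\frac{x_n+x_{n+1}}2,$$
*converges strongly to the unique point $z=P_\Omega f(z)$.*

*Proof.* Apply Theorem 4.1 with $F(x)=\frac12\|Cx-d\|^2$, $G=0$ and $L=\|C\|^{-2}$. ∎
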